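# FRÉCHET NORMALS AND WEAK TANGENTS TO RELATIVELY WEAKLY COMPACT SETS IN BANACH SPACE

Claude

*Autonomous unpublished manuscript*

**0. Introduction.** Much of nonsmooth analysis depends on recovering the Clarke cones of a closed set from simpler cones at nearby points. Borwein and Strojwas [**5**] did this in reflexive spaces. There, limits of exact Fréchet normals generate the Clarke normal cone, and the Clarke tangent cone is the lower limit of the weak pseudocontingent cones. They then moved the compactness assumption from the space to the set. For weakly compact sets they retained one "lim inf" inclusion. For norm-closed, boundedly relatively weakly compact sets they obtained a discrete form of it and a formula for the star. For the weak cones, these last results assume an equivalent Fréchet differentiable norm, which in the second case is also to be Kadec.

For arbitrary closed sets the range of the Fréchet normal formula is now known: it holds exactly in Asplund spaces [**10**], [**11**]. The usual counterexamples have interior points, so they do not settle the case of relatively weakly compact sets. Since such sets come from reflexive spaces, one might expect them to need no hypothesis on the space. That approach, however, gives estimates which are uniform only over a generating set of directions [**2**], [**9**].

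We determine exactly the Banach spaces in which the Fréchet normal formula holds for all closed, boundedly relatively weakly compact sets. They are those with $\theta(E)>0$, where the index $\theta(E)$ is defined through weak convergence alone. Its reciprocal is the best constant in an associated variational principle. The class contains every Schur space and every $\ell_1$-sum of Asplund spaces, and it excludes $L_1[0,1]$ and $C[0,1]$.

We next show that the results of [**5**] on weak cones cannot be freed of their renorming hypothesis. In $C[0,1]$, and in every separable non-Asplund space without a copy of $\ell_1$, we construct a proper closed, boundedly relatively weakly compact set whose weak contingent cone is dense at every point. Consequently, among separable spaces without $\ell_1$, the hypothesis of [**5**, Theorem 4.1(ii)] is necessary as well as sufficient.

Finally, we locate the failure within the weak Borel classes. In every Banach space the formula holds for closed sets that are countable unions of weakly compact sets. In $L_1[0,1]$ it fails for a closed set that is a weak $G_\delta$ in a weakly compact set.

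**1. Preliminaries.** Let $E\ne\{0\}$ be a real Banach space with closed unit ball $B$, and put $B(x,r):=x+rB$. "Closed" means norm-closed. A set is *boundedly relatively weakly compact* if its bounded subsets are relatively weakly compact. We use the theorems of Krein and Eberlein–Šmulian freely. In particular, each point in the weak closure of a relatively weakly compact set is the weak limit of a sequence from that set.

For a nonempty closed set $C$, with distance function $d_C$, and for $x\in C$, we use the following cones.

1) The *Clarke tangent cone* $T_C(x)$ consists of all $y$ such that $d_C(x_n+t_ny)/t_n\to0$ whenever $x_n\to x$ in $C$ and $t_n\downarrow0$. Its polar is $N_C(x)$.

2) The *weak contingent cone* $WK_C(x)$ consists of the weak limits of sequences $(c_n-x)/t_n$, with $c_n\in C$ and $0<t_n\to0$. Its closed convex hull is the *weak pseudocontingent cone* $WP_C(x)$.

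3) The cone $FN_C(x)$ of *Fréchet normals* consists of all $f\in E^*$ with $f(z-x)\le o(\|z-x\|)$ as $z\to x$ in $C$.

4) The cone $LN_C(x)$ consists of the weak\* cluster points of bounded sequences $f_n\in FN_C(x_n)$, where $x_n\to x$ in $C$.

*Definition* 1.1. The *Fréchet normal formula* holds for $C$ at $x$ if

$$N_C(x)=\overline{\mathrm{co}}^{\,w^*}LN_C(x).\tag{1.1}$$

It holds for $C$ if it holds at every point of $C$.

In weakly compactly generated spaces the cluster points in 4) are limits of subsequences, so (1.1) is then the sequential formula of [**5**, (3.41)]. The other statements of [**5**] that concern us are

$$\liminf_{C\ni x'\to x}WP_C(x')\subset T_C(x),\tag{1.2}$$

$$\bigcup_{\delta>0}\ \bigcap_{x'\in C\cap B(x,\delta)}\big(WP_C(x')+x'\big)\subset T_C(x)+x,\tag{1.3}$$

$$\operatorname{star}C=\bigcap_{x\in C}\big(WP_C(x)+x\big).\tag{1.4}$$

Here the lower limit is taken in norm, and $\operatorname{star}C$ is the set of $z$ such that $[z,x]\subset C$ for all $x\in C$.

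PROPOSITION 1.1. (i) *Formula* (1.1) *holds if and only if, for each $y\notin T_C(x)$, there are $x_n\to x$ in $C$ and a bounded sequence $f_n\in FN_C(x_n)$ with $f_n(y)=1$.*

(ii) *At each point,* (1.1) *implies* (1.2)*, which implies* (1.3)*. If* (1.3) *holds throughout $C$, then* (1.4) *holds.*

*Proof.* Let $y\in T_C(x)$ and $\epsilon>0$. For $x'\in C$ near $x$ and small $t>0$, the set $C$ meets $x'+t(y+\epsilon B)$. Thus $f(y)\le\epsilon\|f\|$ for $f\in FN_C(x')$. Hence $T_C(x)\subset LN_C(x)^\circ$. By the bipolar theorem, (1.1) is equivalent to the reverse inclusion, which is the condition in (i).

Fréchet normals at $x'$ are nonpositive on $WP_C(x')$ [**5**, Proposition 3.1]. The functionals in (i) therefore keep $y$ at distance at least $1/\|f_n\|$ from $WP_C(x_n)$, which gives (1.2). That (1.2) implies (1.3) is immediate. The last assertion follows from $T_C(x)\subset WP_C(x)$ and the identity $\operatorname{star}C=\bigcap_{x\in C}(T_C(x)+x)$ of [**5**, Corollary 2.1]. ∎

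We shall use three known theorems. The first is also the starting point of [**5**, Theorem 3.1].

THEOREM 1.1 (Treiman [**12**]). *If $C$ is closed and $y\notin T_C(x)$, there are $\epsilon>0$, points $x_n\to x$ in $C$, and $\lambda_n>0$ such that $C$ misses $x_n+(0,\lambda_n](y+\epsilon B)$.*

THEOREM 1.2 (Mordukhovich and Shao [**11**]). *The Fréchet normal formula holds for every closed subset of an Asplund space.*

THEOREM 1.3 (Ekeland [**8**]). *Let $H$ be lower semicontinuous and bounded below on a closed set $X\subset E$. If $H(x)<\infty$ and $\lambda>0$, there is $z\in X$ such that $H(z)+\lambda\|z-x\|\le H(x)$ and $H(z')\ge H(z)-\lambda\|z'-z\|$ for all $z'\in X$.*

Let $\mathcal P$ be the set of Fréchet differentiable, 1-Lipschitz functions $p:E\to[0,\infty)$ with $p(0)=0$. These will replace a smooth norm.

PROPOSITION 1.2. *Let $Y\subset E\times\mathbb R$ be weakly compact, and let $R>0$. If $s+R\|z\|>m$ for all $(z,s)\in Y$, then some $p\in\mathcal P$ satisfies $s+Rp(z)>m$ on $Y$.*

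*Proof.* By compactness there are $\eta>0$ and $f_1,\dots,f_n$ in the dual unit ball with $s+R\max_i f_i(z)>m+\eta$ on $Y$. For $\mu>0$, the function

$$p(z):=\mu\log\Big(\frac1n\sum_{i=1}^n\cosh\frac{f_i(z)}{\mu}\Big)$$

belongs to $\mathcal P$ and is at least $\max_i f_i(z)-\mu\log(2n)$. Take $\mu$ small. ∎

**2. From approximate subgradients to exact normals.** Let $g:E\to(-\infty,\infty]$ be lower semicontinuous and finite at $x$.

*Definition* 2.1. For $a>0$, we call $x$ an *$a$-point* of $g$ if $g(z)\ge g(x)-a\|z-x\|$ for all $z\in E$. A functional $\varphi$ is an *$\epsilon$-subgradient* at $x$ if

$$g(z)\ge g(x)+\varphi(z-x)-\epsilon\|z-x\|$$

for all $z$ near $x$. It is a *Fréchet subgradient* if it is an $\epsilon$-subgradient for every $\epsilon>0$.

We consider two classes of lower semicontinuous functions. The class $\mathcal R$ consists of those with relatively weakly compact domain. The class $\mathcal S$ consists of those whose epigraph is a countable union of weakly compact sets. Each class is preserved by subtracting an element of $E^*$, and by redefining a function to be $+\infty$ outside a closed ball. Let $\mathcal G$ denote either class.

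*Definition* 2.2. The class $\mathcal G$ has *property $V(M)$* if the following holds for every $g\in\mathcal G$, every $a$-point $x_0$ of $g$, and every $\delta>0$. There is $\bar x\in B(x_0,\delta)$, with $|g(\bar x)-g(x_0)|\le\delta$, at which $g$ has a Fréchet subgradient of norm at most $Ma$.

The next lemma uses successive perturbations in the manner of Borwein and Preiss [**4**], but it needs no smoothness of the space.

LEMMA 1. *Let $0<M_0\le\kappa$. Suppose that, whenever $x_0$ is an $a$-point of $g\in\mathcal G$ and $\epsilon,\delta>0$,*

(2.1) *$g$ has an $\epsilon$-subgradient of norm at most $M_0a$ at some $\kappa a$-point in $B(x_0,\delta)$.*

*Then $\mathcal G$ has $V(M)$ for every $M>M_0$.*

*Proof.* Choose $a_0=a$ and $0<a_{k+1}\le a_k/2$ with $M_0\sum a_k\le Ma$. Put $g_0:=g$ and take $r_0>0$.

Suppose that $r_k$ is given and that $x_k$ is an $a_k$-point of $g_k\in\mathcal G$. By (2.1), choose a $\kappa a_k$-point $x_{k+1}\in B(x_k,r_k/8)$ of $g_k$, and an $a_{k+1}$-subgradient $\varphi_k$ there with $\|\varphi_k\|\le M_0a_k$. Choose $0<r_{k+1}\le r_k/2$ so that the subgradient inequality holds on $B(x_{k+1},r_{k+1})$. Let $g_{k+1}$ equal $g_k-\varphi_k$ on this ball and $+\infty$ elsewhere. Then $x_{k+1}$ is an $a_{k+1}$-point of $g_{k+1}$, and the induction continues.

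The balls $B(x_k,r_k)$ decrease, and $x_k\to\bar x$ with $\|\bar x-x_k\|\le r_k/4$. Put $\varphi:=\sum\varphi_k$ and $G:=g-\varphi$, so that $\|\varphi\|\le Ma$. On $B(x_k,r_k)$ we have $G=g_k-\sum_{j\ge k}\varphi_j$. Therefore

$$G(z)\ge G(x_{k+1})-3\kappa a_k\|z-x_{k+1}\|\qquad(z\in B(x_k,r_k)).\tag{2.2}$$

Taking $z=x_k$, summing, and using lower semicontinuity, we get

$$G(\bar x)\le G(x_k)+\kappa a_kr_k\qquad(k\ge0).\tag{2.3}$$

Suppose that $\rho:=\|z-\bar x\|$ lies in $(r_{k+1}/2,r_k/2]$. Then $z\in B(x_k,r_k)$ and $\|z-x_{k+1}\|\le2\rho$. Combining (2.2) with (2.3) at index $k+1$ gives

$$G(z)\ge G(\bar x)-7\kappa a_k\rho .$$

Since $a_k\to0$, the functional $\varphi$ is a Fréchet subgradient of $g$ at $\bar x$. Finally, $-ar_0\le g(\bar x)-g(x_0)\le(\kappa+M)ar_0$, so it suffices to take $r_0$ small. ∎

LEMMA 2. *If $\mathcal R$ has $V(M)$, the Fréchet normal formula holds for every closed, boundedly relatively weakly compact set. If $\mathcal S$ has $V(M)$, it holds for every closed set that is a countable union of weakly compact sets.*

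*Proof.* Let $C$ be such a set, and let $y\notin T_C(x)$ have norm one. Take $\epsilon,x_n,\lambda_n$ from Theorem 1.1. Choose $\ell\in E^*$ with $\|\ell\|=\ell(y)=1$, and put $Pz:=z-\ell(z)y$. Fix $n$ and translate so that $x_n=0$. Define

$$g(w):=\inf\{-\ell(z):z\in C\cap\lambda_nB,\ Pz=w\}.$$

The map $z\mapsto(Pz,-\ell(z))$ is an isomorphism onto $\ker\ell\times\mathbb R$. It carries $C\cap\lambda_nB$ to a closed bounded set, and adding $\{0\}\times[0,\infty)$ to that set gives the epigraph of $g$. Thus finite infima are attained, and $g$ belongs to the appropriate class.

If $z\in C\cap\lambda_nB$ and $\ell(z)>0$, then $\|Pz\|>\epsilon\ell(z)$ by Theorem 1.1. Hence $g(0)=0$, and $0$ is a $1/\epsilon$-point of $g$. Property $V(M)$ gives a Fréchet subgradient $\varphi$, with $\|\varphi\|\le M/\epsilon$, at a point $w$ for which $z:=w-g(w)y\in C$ has norm less than $\min(\lambda_n,1/n)$. For $z'\in C$ near $z$,

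$$-\ell(z')\ge g(Pz')\ge-\ell(z)+\varphi(P(z'-z))-o(\|z'-z\|).$$

So $f_n:=\ell+\varphi\circ P$ lies in $FN_C(z)$. Also $f_n(y)=1$ and $\|f_n\|\le1+2M/\epsilon$. Apply Proposition 1.1(i). ∎

**3. Ladders and the normal formula for boundedly relatively weakly compact sets.** Let $\mathbb D$ be the set of dyadic rationals in $[0,1]$.

*Definition* 3.1. Let $\theta\ge0$. A *$\theta$-ladder* is a family $(A_t)_{t\in\mathbb D}$ of subsets of $E$, with relatively weakly compact union, such that:

(a) $A_0=\{0\}$, and $\|x\|\ge1$ for all $x\in A_1$;

(b) for some constant $L$, whenever $s<t$ and $x\in A_s$, there is a sequence in $A_t\cap B(x,L(t-s))$ converging weakly to a point of $B(x,\theta(t-s))$.

We write $\theta(E)$ for the infimum of all $\theta$ for which $E$ contains a $\theta$-ladder.

A unit segment gives a 1-ladder, so $0\le\theta(E)\le1$. For small $\theta$, a ladder leaves the open unit ball at bounded speed while hardly moving in the weak topology. The linear bound on the steps matters. In $\ell_2$, the spheres of radius $\sqrt t$ meet all the other requirements with $\theta=0$, but their steps have length $\sqrt{t-s}$.

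LEMMA 3. *Given a $\theta$-ladder, let $\Gamma$ be the closure of $\{(x,t):t\in\mathbb D,\ x\in A_t\}$.*

(i) *If $(x,1)\in\Gamma$, then $\|x\|\ge1$.*

(ii) *If $(x,s)\in\Gamma$, $s<1$, and $(\varphi,\alpha)\in FN_\Gamma(x,s)$, then $\alpha\le\theta\|\varphi\|$.*

*Proof.* Each point of $A_t$ is within $L(1-t)$ of $A_1$, which gives (i).

For (ii), choose $(x_k,s_k)\to(x,s)$ with $x_k\in A_{s_k}$. Given $\epsilon>0$, take $t\in\mathbb D$ with $t>s$ sufficiently close to $s$. For large $k$, the sequence $(z_j)$ in $A_t$ that (b) associates with $x_k$ satisfies

$$\varphi(z_j-x)+\alpha(t-s)\le\epsilon(\|z_j-x\|+t-s).$$

Let $j\to\infty$ and then $k\to\infty$. Dividing by $t-s$ gives $\alpha-\theta\|\varphi\|\le\epsilon(L+1)$. ∎

LEMMA 4. *If $\theta>0$ and $E$ contains no $\theta$-ladder, then $\mathcal R$ satisfies* (2.1) *with $M_0=1/\theta$ and $\kappa=2+1/\theta$.*

*Proof.* We may suppose that $x_0=0$, $g(0)=0$ and $\epsilon\le a$. Let $W$ be the closed convex hull of the domain of $g$, which is weakly compact. Put $R:=a/\theta$ and $b:=R+2a$, and form the usual Lipschitz regularization

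$$h(x):=\inf_z\{g(z)+b\|x-z\|\}.$$

Then $h$ is $b$-Lipschitz, $h(0)=0$, and $-a\|x\|\le h(x)\le g(x)$. Let $h_W$ equal $h$ on $W$ and $+\infty$ elsewhere.

We claim that $h_W$ has an $\epsilon$-subgradient of norm at most $R$ at some point of $W\cap\delta B$. Suppose not. Put $\tau:=\epsilon\delta/2$ and

$$Z_t:=\{x\in W:h(x)=-\tau t,\ \|x\|\le\delta t\}.$$

Fix $s<t$ in $\mathbb D$, $x\in Z_s$ and $p\in\mathcal P$. Apply Theorem 1.3, starting at $x$ and with $\lambda=\epsilon/2$, to $h+Rp(\cdot-x)$ on $X:=\{z\in W:h(z)\ge-\tau t\}$. The resulting point $z$ satisfies

$$Rp(z-x)+\tfrac{\epsilon}{2}\|z-x\|\le\tau(t-s).\tag{3.1}$$

In particular, $\|z-x\|\le\delta(t-s)$ and $\|z\|\le\delta t$. If $h(z)>-\tau t$, then $X$ is a neighbourhood of $z$ in $W$, and $-Rp'(z-x)$ is an $\epsilon$-subgradient of $h_W$ at $z$. This has been excluded, so $z\in Z_t$.

Let $Y$ be the weak closure of $Z_t\cap B(x,\delta(t-s))$. For each $p\in\mathcal P$ we have found $z\in Y$ with $Rp(z-x)\le\tau(t-s)$. By Proposition 1.2, applied to $(Y-x)\times\{0\}$, the set $Y$ meets $B(x,\tau(t-s)/R)$. Moreover $Z_0=\{0\}$, and every point of $Z_1$ has norm at least $\tau/a$. Thus the sets $(a/\tau)Z_t$ form a $\theta$-ladder. This contradiction proves the claim.

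Let $x$ be the point given by the claim. For $w\in W$ near $x$,

$$h(w)\ge h(x)-(R+a)\|w-x\|.\tag{3.2}$$

Choose $z_n$ in the domain of $g$ with $g(z_n)+b\|x-z_n\|\to h(x)$. Suppose that $\|z_n-x\|\ge r$ along a subsequence, for some small $r>0$. The point $w_n\in[x,z_n]\subset W$ at distance $r$ from $x$ then satisfies

$$h(w_n)\le g(z_n)+b\|x-z_n\|-br\longrightarrow h(x)-br,$$

contrary to (3.2). Hence $z_n\to x$, and lower semicontinuity gives $g(x)=h(x)$. Since $g\ge h_W\ge h$, the point $x$ is a $b$-point of $g$, and the $\epsilon$-subgradient of $h_W$ there is also one of $g$. ∎

THEOREM 3.1. *For a Banach space $E$, the following are equivalent.*

1) *The Fréchet normal formula holds for all closed, boundedly relatively weakly compact sets.*

2) *It holds for all closed, relatively weakly compact sets.*

3) *The class $\mathcal R$ has $V(M)$ for some $M$.*

4) $\theta(E)>0$.

*When these hold, the infimum of the constants $M$ in* 3) *is $1/\theta(E)$.*

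*Proof.* By Lemmas 4 and 1, condition 4) gives $V(M)$ for every $M>1/\theta(E)$. Lemma 2 shows that 3) implies 1), and 1) contains 2).

To prove that 2) implies 4), suppose that $\theta(E)=0$. Then $E$ is infinite dimensional, since otherwise (a) and (b) force $\theta\ge1$. Choose $y$ and $\ell$ with $\|y\|=\|\ell\|=\ell(y)=1$, and a unit vector $w\in\ker\ell$. Put $Pz:=z-\ell(z)y$.

For each $n\ge1$, take a $1/(4n)$-ladder $(A_t)$. The sets $A'_t:=\{x\in A_t:|\ell(x)|\le t/2\}$ still form such a ladder. Indeed, for $x\in A'_s$ the weak limit in (b) satisfies $|\ell|<t/2$, so a tail of the sequence lies in $A'_t$. The sets $2P(A'_t)$ therefore form a $1/n$-ladder in $\ker\ell$. Let $\Gamma_n$ be its closed graph, as in Lemma 3.

Put $x_n:=2^{-n}w$. Choose $0<\rho_n\le2^{-n}/8$ so that $\rho_n\|z\|\le2^{-n}/8$ for all $(z,t)\in\Gamma_n$. Define

$$C'_n:=\{x_n+\rho_n(z+ty):(z,t)\in\Gamma_n\},$$

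$$C''_n:=\{x_n+\rho_nz+ry:(z,1)\in\Gamma_n,\ \rho_n\le r\le1\},$$

$$C:=[0,y]\cup\bigcup_n(C'_n\cup C''_n).$$

Each piece $C'_n\cup C''_n$ is closed and relatively weakly compact, and $P$ maps it into $B(x_n,2^{-n}/8)$. These balls are disjoint, avoid $0$, and shrink to $0$. A sequence meeting infinitely many pieces thus has a subsequence converging to a point of $[0,y]$. Hence $C$ is closed and relatively weakly compact.

Let $c\in C$, $\ell(c)<1$ and $f\in FN_C(c)$. If $c$ lies in $[0,y]$ or in some $C''_n$, then $c+ry\in C$ for small $r>0$, so $f(y)\le0$. Otherwise $c=x_n+\rho_n(z+ty)$ with $(z,t)\in\Gamma_n$ and $t<1$. Then $(f,f(y))\in FN_{\Gamma_n}(z,t)$, and Lemma 3 gives $f(y)\le\|f\|/n$. As $c\to0$ the index $n$ tends to infinity. Thus $y\in LN_C(0)^\circ$.

On the other hand, $x_n\in C$. On $C'_n$ we have $\ell\le\rho_n$, while every other point $c$ of $C$ satisfies $\|Pc-x_n\|\ge\rho_n$. Since $\|P\|\le2$,

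$$d_C(x_n+2\rho_ny)\ge\rho_n/2.$$

So $y\notin T_C(0)$, and 2) fails.

It remains to bound $M$ from below. Assume $V(M)$, and let $\Gamma$ be the closed graph of a $\theta$-ladder. Put $g(x):=\inf\{-t:(x,t)\in\Gamma\}$. Then $g\in\mathcal R$, $g\ge-1$ and $g(0)\le0$. For $a>1$, Theorem 1.3 gives an $a$-point of norm at most $1/a$. Hence $g$ has a Fréchet subgradient $\varphi$, with $\|\varphi\|\le Ma$, at some $x$ with $\|x\|<1$.

Now $(\varphi,1)\in FN_\Gamma(x,-g(x))$, and $-g(x)<1$ by Lemma 3(i). Lemma 3(ii) yields $1\le\theta Ma$. Letting $a\downarrow1$ and $\theta\downarrow\theta(E)$ gives $M\ge1/\theta(E)$. ∎

COROLLARY 3.1. (i) *The conditions of Theorem* 3.1 *hold in $E$ if and only if they hold in every nonzero separable closed subspace.*

(ii) *Suppose there is $c>0$ such that each weakly compact $W\subset E$ admits a linear contraction $T$ from $E$ into an Asplund space with $\|Tx\|\ge c$ whenever $x\in W$ and $\|x\|\ge1$. Then the conditions hold.*

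(iii) *They hold in every Schur space and every $\ell_1$-sum of Asplund spaces.*

*Proof.* A ladder in a subspace is a ladder in $E$. Conversely, starting at $0$ and repeatedly adjoining the sequences in (b), one extracts a countable ladder from any ladder. If $\theta(E)=0$, doing this for $\theta=1,1/2,1/3,\dots$ produces a separable subspace of index zero. This proves (i).

In (ii), suppose that $\theta(E)=0$. A suitable operator $c^{-1}T_n$ carries a $1/n$-ladder to a $1/(cn)$-ladder in an Asplund space $Y_n$. The $\ell_2$-sum of the $Y_n$ is then an Asplund space of index zero, contrary to Theorems 1.2 and 3.1.

In a Schur space, (a) and (b) force $\theta\ge1$. A weakly compact subset of an $\ell_1$-sum is uniformly approximated by its projections onto finitely many summands, by the usual gliding hump argument. So (ii) applies with $c=1/2$. ∎

*Example* 3.1. In $L_1[0,1]$, the sets $A_t:=\{x:|x|=\mathbf 1_{[0,t)}\}$ form a 0-ladder. For (b), use $x+r_n\mathbf 1_{[s,t)}$, where $r_n$ are the Rademacher functions. Thus the formula fails in $L_1[0,1]$, although that space has an equivalent weak Hadamard smooth norm [**3**]. It also fails in $C[0,1]$, which contains $L_1[0,1]$.

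In $L_1[0,1]$ there is an explicit counterexample:

$$C:=\{x:|x|\le1\text{ a.e.},\ \|x\|\ge1/2\}.$$

Let $x\in C$, $f\in FN_C(x)$ and $u:=(1-s)x$, where $0<s<1$. Choose a measurable set $J$ with

$$\int_J(1-|u|)=\max(0,\tfrac12-\|u\|)\le s/2.$$

Choose $u_n\to u$ weakly, with $u_n=u$ off $J$ and $|u_n|=1$ on $J$. Then $u_n\in C$, and

$$\|u_n-u\|=\int_J(1-u_nu)\longrightarrow\int_J(1-u^2)\le s.$$

So $\limsup\|u_n-x\|\le2s$, while $f(u_n-x)\to-sf(x)$. Letting $s\downarrow0$ gives $f(x)\ge0$.

For the constant function $x_0=1/2$ it follows that $f(-x_0)\le\|f\|\,\|x-x_0\|$. Hence $-x_0\in LN_C(x_0)^\circ$. But $d_C(x_0-tx_0)\ge t/2$ for $0<t<1$, so $-x_0\notin T_C(x_0)$.

**4. Dense weak contingent cones and stars in spaces without $\ell_1$.** To defeat (1.2)–(1.4) we need, at each point, a single weakly convergent sequence of difference quotients. We obtain these from a strengthened form of the weakly null trees with positive $\ell_1$ estimates studied in [**1**]. For a sequence $u$ of positive integers, write $|u|$ for its length and $u|k$ for its initial part of length $k$.

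*Definition* 4.1. A *positive tree* is a bounded family $(v_u)$ in $E$, indexed by the nonempty finite sequences of positive integers, such that:

(a) $v_{u_j}\to0$ weakly whenever the $u_j$ are pairwise incomparable;

(b) $\big\|\sum_{k\le|u|}\alpha_kv_{u|k}\big\|\ge\sum_{k\le|u|}\alpha_k$ for all $u$ and all $\alpha_k\ge0$.

For $u=(n_1,\dots,n_m)$, let $\beta(u)$ be the binary word $0^{n_1}1\cdots0^{n_m}1$. This map preserves both extension and incomparability. The indicators of the cylinders determined by the words $\beta(u)$ form a positive tree in $C(2^{\mathbb N})$. Hence $C[0,1]$ contains one too. Further examples come from the following case of [**7**, Theorem 3].

PROPOSITION 4.1 (Dodos). *Let $E$ be separable, with nonseparable dual and no copy of $\ell_1$. Then $E$ contains a bounded family $(x_s)$, indexed by finite binary words, which is weakly null along every infinite antichain and has a nonzero weak\* limit in $E^{**}$ along every branch.*

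LEMMA 5. *Every space as in Proposition* 4.1 *contains a positive tree.*

*Proof.* Let $F_k$ be the set of $\sigma\in2^{\mathbb N}$ for which some $f$ in the dual unit ball satisfies $f(x_{\sigma|n})\ge1/k$ for all $n\ge k$. These sets cover $2^{\mathbb N}$, and they are closed by weak\* compactness. By Baire's theorem, some $F_k$ contains every branch through a word $s_0$ of length at least $k$. Put $v_u:=kx_{s_0\beta(u)}$. ∎

THEOREM 4.1. *Let $E$ be weakly compactly generated and contain a positive tree. Then there are a nonempty closed, boundedly relatively weakly compact set $C\ne E$ and a dense linear subspace $E_0\supset C$ such that*

$$E_0\subset WK_C(x)\qquad\text{for every }x\in C.$$

*In particular, $WP_C(x)=E$ and $FN_C(x)=\{0\}$ throughout $C$. Formula* (1.4) *fails, and* (1.2) *and* (1.3) *fail at some point.*

*Proof.* List the positive rationals as $q_1,q_2,\dots$, repeating each infinitely often. For finite $u$, put

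$$\omega(u):=\sum_{k\le|u|}q_{u(k)},\qquad\Phi(u):=\sum_{k\le|u|}q_{u(k)}v_{u|k}.$$

Both vanish for the empty sequence, and $\|\Phi(u)\|\ge\omega(u)$.

We first show that the weak closure $K_m$ of $\{\Phi(u):\omega(u)\le m\}$ is weakly compact for each $m\ge1$. Let $\omega(u_j)\le m$. Extend each $u_j$ by entries equal to $\infty$, and pass to a subsequence converging in $(\mathbb N\cup\{\infty\})^{\mathbb N}$. Let $\sigma$ be the part of the limit preceding its first entry $\infty$, or the whole limit if there is none. Let $w_j$ be the longest common initial part of $u_j$ and $\sigma$.

If $\sigma$ is finite, then $w_j=\sigma$ eventually. If it is infinite, then $|w_j|\to\infty$ and $\sum_kq_{\sigma(k)}\le m$. In either case $\Phi(w_j)$ converges in norm. This gives a convergent subsequence of $\Phi(u_j)$ if $u_j=w_j$ infinitely often.

Otherwise, pass to a subsequence for which the nodes $u_j|(|w_j|+1)$ are pairwise incomparable. For finite $\sigma$ this is possible because their last entries tend to infinity. For infinite $\sigma$, take $|w_j|$ strictly increasing. For $f\in E^*$,

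$$|f(\Phi(u_j)-\Phi(w_j))|\le m\max_{|w_j|<k\le|u_j|}|f(v_{u_j|k})|.$$

Nodes attaining these maxima are again pairwise incomparable, so the right side tends to zero. Thus $\Phi(u_j)$ converges weakly, and $K_m$ is weakly compact.

Let $K_0$ be a weakly compact set with dense span. Choose $\epsilon_m>0$ with $\epsilon_mK_m\subset2^{-m-1}B$ for $m\ge0$. The closed absolutely convex hull $D$ of $\bigcup_m\epsilon_mK_m$ is weakly compact and lies in $\frac12B$. Put

$$E_0:=\bigcup_{n\ge1}nD,\qquad S:=\bigcup_u\big(\Phi(u)+\omega(u)D\big),\qquad C:=\overline S.$$

Points of $\Phi(u)+\omega(u)D$ have norm at least $\omega(u)/2$. So the points of $C$ of norm less than $m/2$ lie in $K_m+mD$. Hence $C$ is boundedly relatively weakly compact and is contained in the dense subspace $E_0$.

If $C=E$, then $E$ is reflexive, and the weak topology on the bounded set $\{v_u\}\cup\{0\}$ is metrizable. The vectors at the immediate successors of any node tend weakly to zero, so we can select a weakly null branch. By Mazur's theorem this contradicts Definition 4.1(b). Thus $C\ne E$.

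Now fix $x\in C$ and $e\in D$. Choose $z_j\in\Phi(u_j)+\omega(u_j)D$ converging to $x$, and positive rationals $t_j\to0$ with $\|z_j-x\|/t_j\to0$. By Ramsey's theorem we may assume that the $u_j$ are all equal, are strictly increasing, or are pairwise incomparable.

Choose $n_j$ with $q_{n_j}=t_j$ so that the extensions $u'_j:=(u_j,n_j)$ are pairwise incomparable. In the first case take distinct $n_j$. In the second, arrange that $u'_j$ is not an initial part of $u_{j+1}$. In the third, any choice works. By convexity of $D$,

$$c_j:=z_j+t_j(v_{u'_j}+e)\in\Phi(u'_j)+\omega(u'_j)D\subset C.$$

Moreover,

$$\frac{c_j-x}{t_j}=\frac{z_j-x}{t_j}+v_{u'_j}+e\longrightarrow e\quad\text{weakly}.$$

So the cone $WK_C(x)$ contains $D$, and therefore $E_0$.

The right side of (1.4) is consequently $E$, whereas $\operatorname{star}C\subset C\ne E$. The remaining assertions follow from Proposition 1.1 and its proof. ∎

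Intersecting $C$ with a closed ball about a point where (1.3) fails gives a closed, relatively weakly compact counterexample to (1.2) and (1.3).

COROLLARY 4.1. *Let $E$ contain no copy of $\ell_1$, and let $C$ range over its nonempty closed, boundedly relatively weakly compact subsets. The following are equivalent.*

1) *$E$ is an Asplund space.*

2) *Formula* (1.1) *holds for all $C$ and all $x\in C$.*

3) *Inclusion* (1.2) *holds for all $C$ and all $x\in C$.*

4) *Inclusion* (1.3) *holds for all $C$ and all $x\in C$.*

5) *Formula* (1.4) *holds for all $C$.*

*If $E$ is also separable, these hold exactly when $E$ has an equivalent Fréchet differentiable Kadec norm.*

*Proof.* Theorem 1.2 and Proposition 1.1 give the successive implications from 1) to 5). If $E$ is not Asplund, it has a separable closed subspace $Y$ with nonseparable dual. Lemma 5 and Theorem 4.1 give a set $C\subsetneq Y$ with $WP_C(x)=Y$ everywhere. This cone is the same whether computed in $Y$ or in $E$, so 5) fails. The last statement is the classical renorming characterization of spaces with separable dual [**6**, Chapter II]. ∎

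The restriction on $\ell_1$ cannot be omitted: by Corollary 3.1, that space satisfies 2)–5).

**5. Countable unions of weakly compact sets.** We finish with a condition on the set that makes any hypothesis on the space unnecessary.

THEOREM 5.1. *In every Banach space, the Fréchet normal formula holds for each closed set that is a countable union of weakly compact sets.*

*Proof.* By Lemmas 1 and 2, it suffices to verify (2.1) for $\mathcal S$ with $M_0=\kappa=2$. Let $x_0$ be an $a$-point of $g\in\mathcal S$, and let $\epsilon,\delta>0$. Put

$$\Sigma:=\{(x,g(x)):\|x-x_0\|<\delta,\ x\text{ is a }b\text{-point of }g\text{ for some }b<2a\}.$$

This set is nonempty, and its closure lies in the epigraph of $g$. By Baire's theorem, some weakly compact subset $Y$ of the epigraph contains a nonempty relatively norm-open part of $\overline\Sigma$. Choose $(x,g(x))\in\Sigma$ in that part, where $x$ is a $b$-point and $b<2a$.

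The function $g$ is $2a$-Lipschitz on its set of $2a$-points. Hence there is $r>0$, with $r+\|x-x_0\|<\delta$, such that

(5.1) $(z,g(z))\in Y$ whenever $z\in B(x,r)$ is a $b'$-point for some $b'<2a$.

Translate so that $x=0$ and $g(0)=0$. Choose $R\in(b,2a)$, decrease $\epsilon$ so that $R+\epsilon<2a$, and put $\rho:=r(R-b)/R$. Since $s+R\|z\|\ge0$ on $Y$, Proposition 1.2 gives $p\in\mathcal P$ with

$$s+Rp(z)>-\epsilon\rho/2\qquad((z,s)\in Y).\tag{5.2}$$

The function $\psi(z):=R\max(p(z),\|z\|-\rho)$ is $R$-Lipschitz and vanishes at $0$. Also

$$g(z)+\psi(z)\ge(R-b)\|z\|-R\rho .$$

Theorem 1.3 therefore gives an $\epsilon/2$-point $z$ of $g+\psi$ such that

$$g(z)+\psi(z)+\tfrac\epsilon2\|z\|\le0.\tag{5.3}$$

It follows that $\|z\|\le r$ and that $z$ is an $(R+\epsilon/2)$-point of $g$. By (5.1), $(z,g(z))\in Y$. Now (5.2) and (5.3) give $\|z\|<\rho$. So $\psi=Rp$ near $z$, and $-Rp'(z)$ is an $\epsilon$-subgradient of $g$ at $z$ of norm at most $2a$. This proves (2.1). ∎

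COROLLARY 5.1. *In every Banach space,* (1.1)–(1.4) *hold for each nonempty closed set that is a weak $F_\sigma$ in a weakly compact set. In $L_1[0,1]$, formula* (1.1) *fails for a closed set that is a weak $G_\delta$ in a weakly compact set.*

*Proof.* The first statement follows from Theorem 5.1 and Proposition 1.1. The set in Example 3.1 is the intersection of a weakly compact order interval with the weakly open sets $\{x:\|x\|>1/2-1/n\}$. ∎

Thus the renorming assumptions of [**5**, Theorem 3.4] can be dropped, while that of [**5**, Theorem 4.1(ii)] cannot. For spaces containing $\ell_1$, our characterization concerns (1.1) only, and we do not claim one for (1.2)–(1.4). We also leave open whether $\theta(E)$ can lie strictly between $0$ and $1$.
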